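# Markov Policies with General Risk Criteria: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sensitive reinforcement learning algorithms often search over Markov policies and settle for a local optimum, since for variance related criteria the global problem is NP-hard. In this paper we determine which criteria force such a compromise. We consider every continuous function of the return distribution in finite horizon problems with bounded return. Unless P = NP, the best additive accuracy to which its optimum over Markov policies can be computed in polynomial time is exactly its *memory gap*: the largest amount by which history dependent policies can outperform Markov ones. We then prove that the gap vanishes if and only if every supergradient of the criterion is an exponential utility. Together, these results give an explicit complexity dichotomy. We also characterize the smooth criteria for which all critical points of policy gradient are globally optimal. As applications, every continuous criterion of the mean and variance that depends on the variance is hard to approximate, and the only tractable continuous law invariant coherent risk measures are the mean and the Entropic Value at Risk.

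## 1. Introduction

When the objective in a Markov Decision Process (MDP) is the expected return $J$, nothing is lost by using a *Markov* policy, which looks only at the current state and time (Derman & Strauch, 1966). The best such policy can be found efficiently. A decision maker who cares about risk replaces $J$ by another function of the return distribution, and then both facts are in doubt.

Tamar, Di Castro & Mannor (2012) considered criteria built from $J$ and the variance $V$ of the return, such as $J-c\sqrt V$, the Sharpe Ratio, and $J$ under a variance constraint. They preferred these to the exponential utility of Howard & Matheson (1972), which is tractable but harder to interpret. In view of the NP-hardness results of Mannor & Tsitsiklis (2011), they proposed to optimize locally, by policy gradient over policies that depend only on the state. This raises three questions. Which risk criteria can be optimized globally over such policies? How well can the others be approximated? When is a local method enough?

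Earlier work addresses particular criteria or particular methods. Mannor & Tsitsiklis proved that it is NP-hard to decide whether some Markov policy has zero variance. Optimal policies for the Conditional Value at Risk (CVaR) use the accumulated reward (Bäuerle & Ott, 2011). Exponential utility is singled out by time consistency (Kupper & Schachermayer, 2009), and by the requirement that distributional dynamic programming find an optimal policy (Marthe et al., 2023). The last result is the closest to ours. It concerns one kind of algorithm, however, and does not mark the boundary of tractability. The Entropic Value at Risk (EVaR; Ahmadi-Javid, 2012) is not an exponential utility, yet it has optimal Markov policies that can be approximated efficiently (Hau et al., 2023; Su et al., 2024).

In this work we treat all continuous criteria, with no assumption of monotonicity, convexity or translation invariance. Our results are the following.

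(a) Markov policies are optimal in every MDP if and only if the criterion is *locally exponential*, meaning that each of its supergradients is an exponential utility. The exponent may vary with the distribution (Theorem 3.3).

(b) For every criterion, the threshold of additive approximability over Markov policies equals the memory gap (Theorem 4.1). Thus, unless P = NP, the locally exponential criteria are exactly those with an approximation scheme.

(c) For a smooth criterion, all critical points of policy gradient are globally optimal if and only if the criterion is locally exponential and pseudo-concave (Theorem 4.4).

(d) A criterion of $J$ and $V$ is tractable only if it ignores $V$. A coherent criterion is tractable only if it is an EVaR, a family that includes the mean (Section 5).

Result (b) has the form of Raghavendra's (2008) theorem for constraint satisfaction, in which the gap of one relaxation determines approximability. Here the relaxation is to allow memory, and P ≠ NP takes the place of the Unique Games Conjecture. The key step is to show that it is NP-hard to tell whether a Markov policy can use the states of an MDP as a perfect memory, or can remember almost nothing.

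## 2. Framework and Background

In this section we define the model and illustrate why memory matters for risk.

### 2.1. Definitions and Framework

An MDP $\mathcal M$ of horizon $T$ has finitely many states, arranged in layers $0,\dots,T$. The first layer is $\{x_0\}$ and the last is $\{x^*\}$. At a state $x\ne x^*$ the agent selects one of finitely many actions $u$, receives a reward $r(x,u)$, and moves to a state $y$ in the next layer with probability $P_u(y|x)$. The return $B$ is the sum of the rewards. In our constructions, random rewards are implemented by states with a single action, and short paths are padded with zero reward steps.

**Assumption 2.1.** Rewards are nonnegative, and $B\le1$ along every path.

Any finite horizon MDP takes this form after its rewards are shifted and rescaled. In algorithmic statements the data are rational and all states are listed explicitly.

A *policy* maps each state-action history to a distribution over actions. It is *Markov* if this distribution, written $\mu(u|x)$, depends only on the current state. The state determines the time.

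Let $\mathcal P$ be the set of probability laws on $[0,1]$, with the Wasserstein distance, which is the $L^1$ distance between distribution functions. This distance is at most the total variation distance. We write $\langle\varphi,p\rangle=\int\varphi\,dp$.

A *criterion* is a continuous function $\rho:\mathcal P\to\mathbb R$. The *value* of a policy is $\rho$ of the law of its return, and is to be maximized. Since $\mathcal P$ is compact, $\rho$ is uniformly continuous. In particular, it can be evaluated to any fixed accuracy from a finite table, which our algorithms may contain.

Let $\mathrm{OPT}_{\rm M}(\mathcal M)$ and $\mathrm{OPT}_{\rm H}(\mathcal M)$ denote the largest value over Markov policies and over all policies, respectively. The *memory gap* is

$$\Delta(\rho)\triangleq\sup_{\mathcal M}\big(\mathrm{OPT}_{\rm H}(\mathcal M)-\mathrm{OPT}_{\rm M}(\mathcal M)\big). \tag{1}$$

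We will repeatedly use the following fact, which follows by coupling trajectories.

**Observation 2.2.** Suppose that each reward is lowered by at most $\delta/T$, or that each transition law is changed by at most $\delta/T$ in total variation without enlarging its support. Then the return law of every policy moves by at most $\delta$.

In particular, the supremum in (1) may be restricted to MDPs with rational data.

### 2.2. The Challenge of Forgetting

Fix $a\in[1/2,1)$. A fair coin pays $0$ or $a$, and both outcomes lead to the same state. There the agent chooses a further payment of $0$ or $1-a$.

Under a Markov policy the two payments are independent, so $V\ge a^2/4$. A policy that takes the second payment exactly when the first was zero has $V=(2a-1)^2/4$. For $a=1/2$ these quantities are $1/16$ and $0$. For $a=2/3$ they are $1/9$ and $1/36$, so $\Delta(-V)\ge1/12$.

This MDP is trivial to solve. Nevertheless, we will see that any such example yields a hardness result with the same gap.

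## 3. Criteria for which Markov Policies are Optimal

In this section we characterize the criteria with $\Delta(\rho)=0$. We use the idea of a local utility function, due to Machina (1982), in a one-sided form that needs no differentiability.

Let $G_N=\{0,1/N,\dots,1\}$. Let $\mathcal P_N$ be the simplex of laws on $G_N$, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 3.1.** A function $\varphi:G_N\to\mathbb R$ is a *local utility* of $\rho$ if, for some $p\in\mathcal P_N$ with full support,

$$\rho(q)\le\rho(p)+\langle\varphi,q-p\rangle+o(\|q-p\|)\qquad\text{as }q\to p\text{ in }\mathcal P_N. \tag{2}$$

It is *exponential* if, for some real $a,b,\theta$, it has one of the forms

$$a+be^{\theta z},\qquad a+bz,\qquad a+b\mathbf 1\{z=0\},\qquad a+b\mathbf 1\{z=1\}. \tag{3}$$

The criterion is *locally exponential* if all its local utilities, on all grids, are exponential.

The last three forms in (3) are limits of the first. In terms of the increments $d_i=\varphi(\frac{i+1}N)-\varphi(\frac iN)$, a function is exponential exactly when there are $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and

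$$\alpha d_{i+1}=\beta d_i,\qquad i=0,\dots,N-2. \tag{4}$$

The following lemma passes from local to global information. It is a multidirectional mean value inequality in the spirit of Clarke & Ledyaev (1994), and uses the penalization technique familiar from viscosity solutions.

**Lemma 3.2.** *Let $S\subseteq H\subseteq\mathcal P_N$ be nonempty, compact and convex. Suppose that $\max_{q\in S}\langle\varphi,q\rangle=\max_{q\in H}\langle\varphi,q\rangle$ for every local utility $\varphi$ of $\rho$ on $G_N$. Then $\max_S\rho=\max_H\rho$.*

*Proof.* Mixing all laws in $S$ and $H$ with a fixed small multiple of the uniform law preserves the hypothesis. By continuity, we may therefore assume that $H$ lies in the relative interior of $\mathcal P_N$.

Fix $\eta,K>0$, and choose $(p,g,h,s)\in\mathcal P_N\times S\times H\times[0,1]$ to maximize

$$\rho(p)-K\|p-m\|^2-\eta s,\qquad\text{where } m=(1-s)g+sh. \tag{5}$$

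The maximum is at least $\max_H\rho-\eta$. Since $\rho$ is bounded, $\|p-m\|=O(K^{-1/2})$. As $m\in H$, the law $p$ has full support when $K$ is large.

Put $\varphi=2K(p-m)$. Maximality in $p$ gives

$$\rho(q)\le\rho(p)+\langle\varphi,q-p\rangle+K\|q-p\|^2,$$

so $\varphi$ is a local utility. Hence some $g'\in S$ satisfies $\langle\varphi,g'-h\rangle\ge0$.

Suppose that $s>0$. For $0<t<s$, convexity of $S$ shows that

$$m+t(g'-h)=(1-s)g+tg'+(s-t)h$$

is admissible in (5), with $s-t$ in place of $s$. This replacement changes (5) by

$$t\langle\varphi,g'-h\rangle-Kt^2\|g'-h\|^2+\eta t,$$

which is positive for small $t$, a contradiction.

Thus $s=0$ and $m\in S$. We have found a law $p$ within $O(K^{-1/2})$ of $S$ with $\rho(p)\ge\max_H\rho-\eta$. Let $K\to\infty$ and then $\eta\to0$. □

**Theorem 3.3.** *A criterion satisfies $\Delta(\rho)=0$ if and only if it is locally exponential.*

*Proof.* (Sufficiency.) By Observation 2.2, it is enough to consider MDPs whose rewards lie in some $G_N$. Take any policy. We make it Markov one state at a time, starting from the last layer, without lowering its value.

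Consider a state $x$ such that the policy is already Markov in all later layers. If $x$ is never reached, assign it any action. Otherwise, let:

- $m(w)$ be the probability of reaching $x$ with accumulated reward $w$;
- $L_u$ be the reward collected from $x$ onward when action $u$ is taken;
- $p_0$ be the contribution to the return law of the trajectories that avoid $x$.

The law of $L_u$ does not depend on the history. As the decision rule at $x$ varies, the return law therefore ranges over the polytope

$$H=\Big\{p_0+\sum_w m(w)\sum_u\sigma(u|w)\,\mathrm{Law}(w+L_u)\Big\},$$

where $\sigma$ ranges over conditional distributions of the action. Markov rules give the polytope $S\subseteq H$ in which $\sigma$ does not depend on $w$.

If $\varphi$ is exponential, a single action maximizes $\mathbb E\varphi(w+L_u)$ for all $w$ in the support of $m$. For the first two forms in (3), changing $w$ applies an increasing affine map to this expectation. For the third, the action matters only when $w=0$. For the fourth, it matters only for the largest $w$ in the support, since $w+L_u\le1$ for that $w$ and every $u$.

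Thus $\langle\varphi,\cdot\rangle$ has the same maximum over $S$ and $H$. By Lemma 3.2, some Markov rule at $x$ is at least as good as the current rule. This completes the induction.

(Necessity.) Let $\varphi$ be a local utility at $p\in\mathcal P_N$ that is not exponential. By (4), the segment joining $(d_0,\dots,d_{N-2})$ to $-(d_1,\dots,d_{N-1})$ avoids the origin. By separation, there are numbers $\zeta_0,\dots,\zeta_{N-2}$ with

$$a_0\triangleq\sum_i\zeta_id_i>0,\qquad a_1\triangleq\sum_i\zeta_id_{i+1}<0. \tag{6}$$

Let $\nu$ be the uniform law on $G_N\setminus\{1\}$, and let $\xi=\sum_i\zeta_i(\delta_{(i+1)/N}-\delta_{i/N})$, where $\delta_z$ is the point mass at $z$. Scale the $\zeta_i$ so that $\nu+\xi$ and $\nu-\xi$ are laws. Denote translation by $1/N$ with a prime. Then $\langle\varphi,\xi\rangle=a_0$ and $\langle\varphi,\xi'\rangle=a_1$.

Let $y$ be a state with two actions, which yield a final reward of law $\nu+\xi$ or $\nu-\xi$. Precede it by a fair coin that pays $0$ or $1/N$. The Markov policies produce the laws

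$$q_t=\tfrac12(\nu+\nu')+\tfrac t2(\xi+\xi'),\qquad -1\le t\le1.$$

A policy that remembers the coin can produce $q^*=\frac12(\nu+\nu')+\frac12(\xi-\xi')$, and

$$\langle\varphi,q^*-q_t\rangle=\tfrac{1-t}2a_0-\tfrac{1+t}2a_1\ge\min(a_0,-a_1)>0.$$

Now form an MDP that enters this construction with probability $\varepsilon$, and otherwise draws its return from $(p-\varepsilon q^*)/(1-\varepsilon)$. This is a law for small $\varepsilon$, since $p$ has full support. The policy with memory has return law $p$, and the Markov policies have laws $p+\varepsilon(q_t-q^*)$. By (2), their values are at most

$$\rho(p)-\varepsilon\min(a_0,-a_1)+o(\varepsilon),$$

uniformly in $t$. Hence $\Delta(\rho)>0$. □

We call $\rho$ *smooth* if there is a function $\varphi_p(z)$, jointly continuous on $\mathcal P\times[0,1]$, such that

$$\rho(q)-\rho(p)=\int_0^1\langle\varphi_{p+t(q-p)},q-p\rangle\,dt .$$

This is the influence function of $\rho$. For smooth criteria the grids can be dispensed with.

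**Corollary 3.4.** *A smooth criterion satisfies $\Delta(\rho)=0$ if and only if every $\varphi_p$ has the form $a+be^{\theta z}$ or $a+bz$, with coefficients that may depend on $p$.*

*Proof.* At a law $p\in\mathcal P_N$ with full support, the only local utility is the restriction of $\varphi_p$, up to a constant. This proves sufficiency.

For necessity, note that the exponential functions on $G_N$ form a closed set by (4), and that restriction from $G_{kN}$ to $G_N$ preserves the forms (3). Approximating any $p$ by full support laws on $G_{kN}$ shows that $\varphi_p$ is exponential on every $G_N$. If $\varphi_p$ is not constant, its continuity excludes the two indicator forms on all sufficiently fine dyadic grids. A function of the first two forms is determined by its values at $0$, $1/2$ and $1$. Thus one such function agrees with $\varphi_p$ at all dyadic points, and hence everywhere. □

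We remark that the class is more delicate than the family of exponential utilities. Write $\Lambda(\theta)=\log\mathbb Ee^{\theta B}$.

- The Chernoff exponent $\min_{0\le\theta\le1}(\Lambda(\theta)-s\theta)$ is locally exponential. At a full support law the minimizer is unique, so by Danskin's theorem the gradient is a multiple of $e^{\theta z}$.
- The sum $\Lambda(\theta_1)+\Lambda(\theta_2)$, for distinct nonzero exponents, is not. On $G_3$, condition (4) implies $d_1^2=d_0d_2$, which fails for a positive combination of the two exponentials.
- CVaR at a level in $(0,1)$ is not. On $G_3$ it has a local utility proportional to $\min(z-2/3,0)$, with increments proportional to $(1,1,0)$.

## 4. Algorithms and their Limits

In this section we show that the memory gap is also the threshold of efficient approximation. We prove the hardness result first, then give matching algorithms, and finally consider gradient methods.

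**Theorem 4.1.** *Fix a criterion $\rho$ and $\varepsilon>0$, and write $\Delta=\Delta(\rho)$.*

*(a) An interval of length $\Delta+\varepsilon$ that contains $\mathrm{OPT}_{\rm M}$ can be computed in polynomial time, for MDPs of arbitrary horizon.*

*(b) For each fixed horizon, a Markov policy of value at least $\mathrm{OPT}_{\rm H}-\Delta-\varepsilon$ can be computed in polynomial time.*

*(c) If $\varepsilon<\Delta$, there is a fixed horizon at which both of the following are NP-hard: computing an interval of length $\Delta-\varepsilon$ that contains $\mathrm{OPT}_{\rm M}$, and computing a Markov policy of value at least $\mathrm{OPT}_{\rm M}-\Delta+\varepsilon$.*

### 4.1. From Memory Gaps to Hardness

We use the PCP theorem in the following form (Arora et al., 1998). There is a constant $\gamma>0$ such that, for CNF formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter *far from satisfiable*.

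**Lemma 4.2.** *Fix an MDP $\mathcal M$ with rational data and $\delta>0$. From a formula $F$ one can construct in polynomial time an MDP $\mathcal M_F$, whose horizon does not depend on $F$, with the following properties.*

*(a) If $F$ is satisfiable, the return law of every policy in $\mathcal M$ is the return law of a Markov policy in $\mathcal M_F$.*

*(b) If $F$ is far from satisfiable, the return law of every Markov policy in $\mathcal M_F$ is within $\delta$, in total variation, of the return law of a Markov policy in $\mathcal M$.*

*Proof.* Let $k\ge2$ be at least the number of state-action histories of $\mathcal M$. We add to the state a *register* with $k$ values, and pass it through a channel between consecutive decisions. The channel consists of zero reward blocks. States for clauses and variables also appear in the reduction of Mannor & Tsitsiklis (2011); here they serve to transmit information.

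*One block.* Let $F$ have $n$ clauses, and let variable $v$ occur $n_v$ times. A block has an entry state for each register value $h$. From there, an ordered pair $(i,j)$ of distinct register values is drawn uniformly.

- If $h\notin\{i,j\}$, the block outputs $h$ with no decisions.
- If $h=i$, a clause $C$ is drawn uniformly. At state $(i,j,C)$ the agent selects a literal $\ell$ of $C$ and moves to state $(i,j,\ell)$.
- If $h=j$, a variable $v$ is drawn with probability $n_v/(3n)$. At state $(i,j,v)$ the agent selects one of its two literals $\ell$ and moves to state $(i,j,\ell)$.

Clause, variable and literal states are distinct. The literal states are shared by the last two cases, and at each of them the agent chooses to output $i$ or $j$.

Suppose that $F$ has a satisfying assignment. Select a true literal at every clause and the false literal at every variable. Output $i$ at true literals and $j$ at false ones. This Markov policy always outputs its input.

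Suppose instead that $F$ is far from satisfiable, and fix any Markov policy and any pair $(i,j)$. Conditionally on this pair being drawn, let $f$ and $g$ be the laws of the selected literal for inputs $i$ and $j$, respectively. For each variable, declare false one literal that is selected with probability at least $1/2$ at the variable's state. This defines an assignment. A false literal $\ell$ of a variable $v$ satisfies

$$g(\ell)\ge\frac{n_v}{6n}\ge\frac{f(\ell)}6 .$$

At least a fraction $\gamma$ of the clauses contain only false literals, so $f$ gives the false literals mass at least $\gamma$. Therefore

$$\sum_\ell\min(f(\ell),g(\ell))\ge\gamma/6 .$$

The output depends only on the literal state, and the pair $(i,j)$ is drawn with probability at least $1/k^2$. Hence the output laws for any two inputs are within $1-\gamma/(6k^2)$ in total variation.

*The channel.* Connect $R$ blocks in series, where $(1-\gamma/(6k^2))^R\le\delta/T$ and $T$ is the horizon of $\mathcal M$. If $F$ is satisfiable, some Markov policy transmits the register unchanged. If $F$ is far from satisfiable, couple two inputs block by block. This shows that under every Markov policy, their output laws are within $\delta/T$.

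*The MDP.* The main states of $\mathcal M_F$ are the pairs $(x,h)$. The initial state is $x_0$ with the empty history in the register. At $(x,h)$ the agent chooses an action $u$ of $\mathcal M$ and a new register value, and receives $r(x,u)$. A state $y$ is drawn from $P_u(\cdot|x)$. If $y=x^*$ the episode ends. Otherwise, the new value passes through a copy of the channel belonging to $y$, and the process arrives at $(y,h')$, where $h'$ is the output. Assumption 2.1 is inherited from $\mathcal M$, and the horizon is $O(RT)$.

In case (a), a Markov policy can keep the history in the register and imitate any policy of $\mathcal M$.

In case (b), fix a Markov policy of $\mathcal M_F$. Let $\mu(\cdot|y)$ be the law of the action $u$ that it takes after the channel of $y$ is entered with some fixed register value, and let $\mu(\cdot|x_0)$ be the law of its first action. Given the entire past on entering that channel, the actual law of $u$ is within $\delta/T$ of $\mu(\cdot|y)$. The state-action trajectory can therefore be coupled with that of $\mu$ in $\mathcal M$, with failure probability at most $\delta$. □

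*Proof of Theorem 4.1(c).* Choose a rational $\mathcal M$ for which $a=\mathrm{OPT}_{\rm H}(\mathcal M)$ and $b=\mathrm{OPT}_{\rm M}(\mathcal M)$ satisfy $a-b>\Delta-\varepsilon/2$. Apply Lemma 4.2 with $\delta$ so small that laws within $\delta$ have values within $\varepsilon/4$.

If $F$ is satisfiable, then $\mathrm{OPT}_{\rm M}(\mathcal M_F)\ge a$. The lower end of the computed interval, or the value of the computed policy, is then at least $a-\Delta+\varepsilon>b+\varepsilon/2$. If $F$ is far from satisfiable, the same quantity is at most $b+\varepsilon/4$. Evaluating it to a fixed accuracy distinguishes the two cases. □

### 4.2. Matching Algorithms

*Proof of Theorem 4.1(a).* Take a small constant $\delta$, let $N=\lceil T/\delta\rceil$, and round the rewards down to $G_N$. Augment the state with the accumulated reward. As in Mannor & Tsitsiklis (2011), the return laws of all policies form a linear image of the state-action frequency polytope of the augmented MDP, which has a description of polynomial size.

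Fix a finite $\delta$-net of $\mathcal P$ consisting of finitely supported rational laws. For each net point, a linear program decides whether an attainable law lies within $\delta$ of it. If so, the program yields a policy that attains such a law and depends only on the augmented state. The best of these policies is optimal up to an error that tends to zero with $\delta$.

We thus obtain $\mathrm{OPT}_{\rm H}$ to any fixed accuracy. The claim follows from $\mathrm{OPT}_{\rm H}-\Delta\le\mathrm{OPT}_{\rm M}\le\mathrm{OPT}_{\rm H}$. □

For part (b) we compress the instance to constant size, following the strategy of Raghavendra & Steurer (2009).

*Proof of Theorem 4.1(b).* Round the rewards as above; $N$ is now a constant. Assign *types* to states, working backward from the single type of $x^*$.

Suppose that the next layer has been typed. For each state and action, round the law of the next type to a fixed rational grid, changing it by at most $\delta/T$ in total variation and keeping zero probabilities at zero. The *label* of the action is its reward together with this rounded law. The type of a state consists of its layer and the set of its labels. By induction, the numbers of types and labels are bounded in terms of $T$ and $\delta$ alone.

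Rescale the transition probabilities within each successor type so that the type probabilities equal the rounded ones, and call the result $\widetilde{\mathcal M}$. By Observation 2.2, every policy's return law in $\widetilde{\mathcal M}$ is within $2\delta$ of its law in $\mathcal M$.

Let $\widehat{\mathcal M}$ be the MDP whose states are the types and whose actions are the labels. Each of its paths lifts to a path of $\widetilde{\mathcal M}$, so it satisfies Assumption 2.1. Under any policy of $\widetilde{\mathcal M}$, the types and labels are distributed as under some policy of $\widehat{\mathcal M}$. Consequently,

$$\mathrm{OPT}_{\rm M}(\widehat{\mathcal M})\ge\mathrm{OPT}_{\rm H}(\widehat{\mathcal M})-\Delta\ge\mathrm{OPT}_{\rm H}(\widetilde{\mathcal M})-\Delta .$$

Since $\widehat{\mathcal M}$ has constant size, a nearly optimal Markov policy for it can be found by grid search. Lift this policy by choosing one action for each label at every state. The lifted policy is Markov and has the same return law in $\widetilde{\mathcal M}$. For small enough $\delta$, it has the required value in $\mathcal M$. □

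We call $\rho$ *regular* if it is Hölder continuous and can be evaluated on a finitely supported rational law, to accuracy $\delta$, in time polynomial in the input size and $1/\delta$.

**Corollary 4.3 (Dichotomy).** *Let $\rho$ be a criterion.*

*(a) If $\rho$ is locally exponential, then for every $\varepsilon>0$ the value $\mathrm{OPT}_{\rm M}$ can be approximated within $\varepsilon$ in polynomial time. An $\varepsilon$-optimal Markov policy can be found in polynomial time for each fixed horizon, and for arbitrary horizons if $\rho$ is regular.*

*(b) Otherwise, there are $\varepsilon>0$ and a fixed horizon at which both tasks are NP-hard.*

*Proof.* Everything except the claim for regular criteria follows from Theorems 3.3 and 4.1.

For that claim, replace each decision by a tree of binary decisions, which leaves the attainable Markov laws unchanged. Round the rewards and compute a nearly optimal policy on the augmented state, as in the proof of Theorem 4.1(a). Then make it Markov one state at a time, as in the proof of Theorem 3.3.

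At each of the $n$ states, a Markov rule is one probability in $[0,1]$, and some choice does not lower the value. The return law is 1-Lipschitz in this probability and can be computed by dynamic programming. By regularity, a grid of polynomial size finds a rule that loses at most $\varepsilon/(2n)$. Making the earlier errors at most $\varepsilon/2$ completes the proof. □

### 4.3. Gradient Based Optimization

Let $\rho$ be smooth, and view the value as a function of the probabilities $\mu(u|x)$. A Markov policy is *critical* if no feasible direction has a positive derivative. These are the fixed points of projected gradient ascent.

Even for the expected return, global optimality of critical points requires that states be visited (Agarwal et al., 2021). We say that an MDP is *exploring* if every policy reaches, with positive probability, every state that has more than one action. This plays the role of the irreducibility assumption of Tamar et al. (2012).

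Finally, $\rho$ is *pseudo-concave* if $\langle\varphi_p,q-p\rangle\le0$ implies $\rho(q)\le\rho(p)$, for all finitely supported $p$ and $q$.

**Theorem 4.4.** *For a smooth criterion, the following are equivalent.*

*(a) In every exploring MDP, every critical policy is optimal among Markov policies.*

*(b) The criterion is locally exponential and pseudo-concave.*

*Moreover, if the criterion is not locally exponential, some exploring MDP has a strict local maximum that is not global.*

*Proof.* Assume (b). Let $\mu$ be critical, with return law $p$, and put $\varphi=\varphi_p$. By the chain rule, $\mu$ is also critical for $\mathbb E\varphi(B)$.

At a state $x$ with more than one action, this expectation is affine in $\mu(\cdot|x)$. In the notation of Theorem 3.3, its coefficients are $\sum_wm(w)\mathbb E\varphi(w+L_u)$, where $m\ne0$. By Corollary 3.4, the ranking of the actions by $\mathbb E\varphi(w+L_u)$ does not depend on $w$. Hence $\mu(\cdot|x)$ maximizes this quantity for every $w$. By backward induction, $\mu$ maximizes $\mathbb E\varphi(B)$ among all policies. Thus $\langle\varphi,q-p\rangle\le0$ for every attainable law $q$, and pseudo-concavity gives (a).

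Conversely, applying (a) to a single choice between two laws $p$ and $q$ gives pseudo-concavity. It remains to prove the last statement.

Take $p,\nu,\xi,a_0,a_1$ and the state $y$ from the necessity proof of Theorem 3.3. Choose $c_0,c_1>0$ with $c_0+c_1=1$ and $c_0a_0\ne-c_1a_1$. Add a state $x$ with two actions.

- The first leads to $y$ with reward $0$ with probability $c_0$, and otherwise ends with a reward of law $\nu'$.
- The second leads to $y$ with reward $1/N$ with probability $c_1$, and otherwise ends with a reward of law $\nu$.

Enter $x$ with a small probability $\varepsilon$, and otherwise draw the return from $(p-\varepsilon c_0\nu-\varepsilon c_1\nu')/(1-\varepsilon)$. This MDP is exploring.

Suppose that the second action at $x$ has probability $s$, and that the rule at $y$ yields $\nu+t\xi$. The return law is then

$$p_{s,t}=p+\varepsilon t\big((1-s)c_0\xi+sc_1\xi'\big).$$

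As $\varepsilon\to0$, the function $(\rho(p_{s,t})-\rho(p))/\varepsilon$ converges uniformly, together with its first derivatives, to

$$t\big((1-s)c_0a_0+sc_1a_1\big).$$

By (6), both inward partial derivatives of the limit are negative at each of the corners $(s,t)=(0,1)$ and $(1,-1)$. Its values there, $c_0a_0$ and $-c_1a_1$, differ. For small $\varepsilon$, both corners are therefore strict local maxima, and one is not global. □

## 5. Applications

In this section we apply the classification to variance related criteria and to coherent risk measures.

### 5.1. Variance Related Criteria

**Corollary 5.1.** *If a criterion is a function of $(J,V)$ and is not a function of $J$ alone, then $\Delta(\rho)>0$.*

*Proof.* Suppose that $\Delta(\rho)=0$, and let $\varphi$ be a local utility on $G_N$, where $N\ge3$. The criterion is constant along every direction that preserves the total mass and the first two moments. Applying (2) with both signs shows that $\varphi$ is orthogonal to these directions. It is therefore a polynomial of degree at most two, and its increments form an arithmetic progression. Since (4) gives $d_1^2=d_0d_2$, the common difference is zero. Thus every local utility on $G_N$ is affine.

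If $p,q\in\mathcal P_N$ have the same mean, Lemma 3.2 with $S=\{p\}$ and $H$ the segment $[p,q]$ gives $\rho(q)\le\rho(p)$. Equality follows by symmetry. Every law is a limit of grid laws with the same mean, so $\rho$ depends only on $J$. □

The corollary covers $J-c\sqrt V$ for $c>0$. For $0<b<1/4$ and $\lambda>0$, it also covers the Sharpe Ratio $J/\sqrt{\max(V,b)}$ and the penalized objective $J-\lambda\max(0,V-b)^2$ of Tamar et al. (2012). None has an approximation scheme over Markov policies unless P = NP. For variance minimization, Section 2.2 and Theorem 4.1 rule out finding a policy with any additive error below $1/12$.

When zero variance is attainable we obtain the exact threshold, which sharpens the hardness result of Mannor & Tsitsiklis (2011).

**Proposition 5.2.** *If some policy has zero variance, a deterministic Markov policy with $V\le1/16$ can be found in polynomial time. For every $\varepsilon>0$, it is NP-hard at some fixed horizon to distinguish MDPs in which a Markov policy has $V=0$ from those in which all Markov policies have $V\ge1/16-\varepsilon$.*

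*Proof.* Suppose that some policy has $B=s$ almost surely. Backward induction finds a deterministic Markov policy that maximizes the smallest possible return, and another that minimizes the largest possible return. Their returns lie in $[s,1]$ and $[0,s]$, respectively. The smaller of their variances is at most $\min(s,1-s)^2/4\le1/16$.

For the second claim, apply Lemma 4.2 to the example of Section 2.2 with $a=1/2$. □

### 5.2. Coherent Risk Measures

We call a criterion *coherent* if it extends to a law invariant functional on all bounded random variables that is monotone, is superadditive, and satisfies $\rho(aX+b)=a\rho(X)+b$ for $a>0$. For $c\ge0$, let

$$\mathrm{EVaR}_c(X)=\sup_{\theta>0}\frac{-\log\mathbb Ee^{-\theta X}-c}{\theta}.$$

The case $c=0$ is the mean, and EVaR is coherent (Ahmadi-Javid, 2012). It is also continuous on $\mathcal P$: restricting the supremum to $\theta\le\theta_1$ gives a Lipschitz function and changes the value by at most $c/\theta_1$.

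**Theorem 5.3.** *A coherent criterion satisfies $\Delta(\rho)=0$ if and only if it equals $\mathrm{EVaR}_c$ for some $c\in[0,\infty)$.*

*Proof.* For EVaR, the suprema over policies and over $\theta$ commute, and each exponential utility has an optimal Markov policy. This direction is known (Hau et al., 2023).

Suppose now that $\Delta(\rho)=0$. Call a random variable *simple* if it takes finitely many values, all rational. Define

$$I(X)=\sup_{\theta\ge0}\big(-\log\mathbb Ee^{-\theta X}\big),\qquad c=\inf\{I(X):X\text{ simple},\ \min X<0,\ \rho(X)\ge0\}.$$

By continuity, a variable that equals $-1$ with small probability and $1$ otherwise belongs to this set. Hence $0\le c<\infty$. We claim that for every simple $Y$,

$$I(Y)>c\quad\Longrightarrow\quad\rho(Y)\ge0. \tag{7}$$

Choose $X$ from the above set with $I(X)<I(Y)$. Then some $\bar\theta>0$ satisfies

$$\mathbb Ee^{-\bar\theta Y}<\inf_{\theta\ge0}\mathbb Ee^{-\theta X}\le1, \tag{8}$$

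and so $\mathbb EY>0$. We construct a finite set $D$ of positive rationals such that every increasing exponential or affine utility weakly prefers some $\lambda Y$, with $\lambda\in D$, to $X$.

- Include a $\lambda$ with $\lambda\mathbb EY>\max X$. By Jensen's inequality it serves all increasing convex utilities. By continuity of the certainty equivalent at $\theta=0$, it also serves $-e^{-\theta z}$ for all small $\theta>0$.
- Include a $\lambda$ with $\lambda\min Y>\min X$, which exists since $\min X<0$. It serves $-e^{-\theta z}$ for all large $\theta$, because the certainty equivalent of $X$ tends to $\min X$.
- The remaining $\theta$ lie in a compact subinterval of $(0,\infty)$. By (8), a rational $\lambda$ near $\bar\theta/\theta$ serves a neighborhood of $\theta$. Finitely many such values suffice.

By an increasing affine map, which commutes with $\rho$, send the supports of $X$ and of all these $\lambda Y$ into $G_N\cap(0,1)$ for some $N$. Let $S$ be the convex hull of the resulting laws of $\lambda Y$, and let $H$ be the convex hull of $S$ and the resulting law of $X$.

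Every local utility is exponential by Theorem 3.3, and nondecreasing by (2) and monotonicity. The indicator forms in (3) are constant on $H$, and $D$ serves all the other forms. Lemma 3.2 therefore gives a $D$-valued variable $Z$, independent of $Y$, with $\rho(ZY)\ge\rho(X)\ge0$.

Let $\bar Z_n$ be the average of $n$ independent copies of $Z$, all independent of $Y$. Coherence gives $\rho(\bar Z_nY)\ge0$. By the law of large numbers and continuity, $\rho((\mathbb EZ)Y)\ge0$. This proves (7).

Now let $X$ be any simple variable and let $s$ be rational. If $s<\mathrm{EVaR}_c(X)$, then $I(X-s)>c$, so (7) gives $\rho(X)\ge s$. Thus $\rho(X)\ge\mathrm{EVaR}_c(X)$.

If $c=0$, the reverse inequality $\rho(X)\le\mathbb EX$ follows by averaging independent copies of $X$. If $c>0$, take any rational $s<\rho(X)$. When $s\le\min X$, clearly $\mathrm{EVaR}_c(X)\ge s$. Otherwise, the definition of $c$ gives $I(X-s)\ge c>0$. Since $\min(X-s)<0$, the supremum defining $I(X-s)$ is attained at a finite $\theta>0$, and again $\mathrm{EVaR}_c(X)\ge s$.

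Hence $\rho=\mathrm{EVaR}_c$ on simple variables, and by continuity everywhere. □

## 6. Conclusion

We have shown that two drawbacks of Markov policies under a risk criterion, their loss in performance and the difficulty of optimizing them, are measured by the same number. Both disappear exactly when the criterion is locally an exponential utility. For every other criterion, the problem with the accumulated reward added to the state has an approximation scheme, while the problem over Markov policies has none unless P = NP.

Several questions remain. First, the running time in Theorem 4.1(b) grows very rapidly with the horizon. When the horizon is unbounded and $\Delta(\rho)>0$, we attain the threshold for the optimal value, but do not construct a policy that attains it. Second, the exact memory gap of the variance is unknown; we have shown that it is at least $1/12$. Third, our classification assumes continuity and bounded returns. Lemma 4.2 applies to percentile criteria as well, but a full classification of discontinuous criteria, and of episodic problems with unbounded returns, is open.
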